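# Identifiability of the Keplerian Orbit from the Torque of One Generic Joint of a Space-Manipulator System

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether the joints of a free-floating space manipulator reveal its orbit. The links are rigid, the joints are ideal and revolute, the center of mass follows a Keplerian ellipse in a known central field, and the only disturbance is the gravity gradient. We call a joint regular if the determinant of the locked inertia has a nonzero third harmonic in its angle, a condition that fails only in codimension two. With the other joints locked, we prove the existence of an arbitrarily small and short motion of a regular joint whose exact torque, sampled at almost any 45 instants, determines the semi-major axis, the eccentricity and, on a noncircular orbit, the true anomaly. The attitude, the angular velocity and all inertial and geometric parameters may be unknown. One motion serves for all regular joints and all initial states. For a fully locked arm with a known model, we also characterize when the holding torques at one instant determine the orbital radius. Six joints are necessary and generically sufficient, and the radius is then given in closed form.

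**Keywords:** Guidance, Navigation and Control; Space Robotics; Orbit Determination; Gravity Gradient; Geometric Mechanics

## 1. Introduction

A servicing spacecraft usually obtains its orbit from navigation sensors and passes it to the manipulator model as a known input. The manipulator has sensors of its own, which report joint angles and torques. Since orbital effects act on the arm, information could also pass in the opposite direction. This is a difficult inverse problem, because the base may be tumbling and a captured payload may leave the mass distribution unknown.

The forward problem is well developed. Umetani and Yoshida expressed base–arm coupling through the generalized Jacobian [1], and Lagrange–Poincaré reduction separates the locked motion from the internal motion [2, 3]. Monazzah Moghaddam and Chhabra inserted Kepler's solution into these equations [4]. In their Lagrange–Poincaré–Kepler Equations (LPKE), the eccentricity and the true anomaly appear in the joint equation, and the model is validated through joint trajectories. Their work suggests the question studied here: *can the orbit be recovered from the joints alone?*

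The closest results concern gravity gradiometry. Forward's rotating gradiometer senses a tidal torque at the pivot of a purpose-built instrument [5]. Psiaki determined the orbits of two spacecraft from their relative position [6]. Chen, Sun and Han obtained position from the eigen-decomposition of a fully measured gravity gradient tensor [7]. Sun *et al.* determined orbits from GOCE flight data, using star trackers both to remove rotational terms and to orient the tensor [8]. These methods rely on dedicated sensors with known geometry. Conversely, work on identifying inertial parameters [9, 10] does not treat the orbit as an unknown. We know of no earlier result that identifies an orbit from one scalar internal torque, with neither attitude information nor an inertial model.

The contributions, all under Assumption 1 below, are the following.

1. **One moving regular joint identifies the orbit of an otherwise unknown system.** A single motion and 45 exact torque samples suffice globally, with Hölder stability on compact sets (Theorem 1). The motion is shown to exist but is not constructed.

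2. **Signed combinations of postures freeze the unknown attitude.** We obtain these combinations by continuing the mechanical connection to imaginary joint angles (Lemma 4). They make the joint equivalent to an inertially fixed gradiometer.

3. **Six locked joints are necessary, and generically sufficient, to read the orbital radius at one instant when the model is known.** The radius follows from the middle eigenvalue of a matrix that is linear in the torques (Theorem 2).

The passage from distinguishability to a single finite experiment adapts general arguments of Sontag and Sussmann [11–13]. The main new step is to prove that different orbits are distinguishable at all.

Section 2 introduces the model, and Section 3 reduces it to one moving joint. Section 4 states the identification results. Section 5 gives an example and discusses limitations, and Section 6 concludes. The longer proofs are in the appendices.

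## 2. Preliminaries of Orbital Motion and Tidal Coupling

We write $\tilde v w=v\times w$, and $C^\circ=C-\frac13(\operatorname{tr}C)\mathbb I$ for the traceless part of a matrix. Transposes do not include complex conjugation. Primes denote a second system, never derivatives.

**Assumption 1.** The links are rigid, the joints are ideal and revolute, and the locked rotational inertia is positive definite in every posture. The Center of Mass (CoM) follows a Keplerian ellipse with known gravitational parameter $\mu$. Gravity is expanded to second order about the CoM, and there is no other external wrench.

### 2.1. Orbital Motion

Let $a$, $e\in[0,1)$, $r$ and $\theta$ be the semi-major axis, eccentricity, radius and true anomaly, and let $\theta_0=\theta(0)$. We align the inertial axes with the initial orbital frame and set $\vartheta=\theta-\theta_0$. The radial direction is then $u=(\cos\vartheta,\sin\vartheta,0)^T$, and

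$$\dot\vartheta=\omega_\odot(1+e\cos\theta)^2,\qquad k:=\frac{3\mu}{r^3}=3\omega_\odot^2(1+e\cos\theta)^3,\qquad \omega_\odot^2=\frac{\mu}{a^3(1-e^2)^3}.\tag{1}$$

The unknown of interest is

$$o=(a,\ e\cos\theta_0,\ e\sin\theta_0).$$

Knowing $o$ is equivalent to knowing the function $r(t)$. The orientation of the orbit cannot be found from internal measurements, because the central field is rotationally invariant.

**Lemma 1 (Signature of an orbit).** *Let $C,C'$ be constant complex symmetric matrices. Suppose that two Keplerian orbits satisfy $k\,u^TCu=k'\,u'^TC'u'$ for all real $t$. If the form $C$ restricted to the orbital plane is not a multiple of the Euclidean form, then $o=o'$.*

*Proof.* See Appendix A. ∎

### 2.2. Reduced Lagrangian

Place a frame at the CoM, with attitude $R_b$ and angular velocity $\omega$. It may be parallel to the base, or differ from it by a rotation that depends on the joint angles $\mathbf q$. The motion about the CoM has the Lagrangian

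$$\mathcal L=\tfrac12\omega^TI\omega+\omega^TB\dot{\mathbf q}+\tfrac12\dot{\mathbf q}^TM\dot{\mathbf q}-\tfrac k2\,u^TR_bI^\circ R_b^Tu,\tag{2}$$

where $I,B,M$ depend on $\mathbf q$. The rotational mechanical connection and the reduced mass matrix are

$$\mathcal A=I^{-1}B,\qquad \hat M=M-B^TI^{-1}B.$$

The $6\times6$ locked inertia $M_0$ of [4] satisfies $\det M_0=m_{\rm tot}^3\det I$.

**Remark 1.** The potential in [4] is assumed invariant under motions of the base. The Lagrangian then involves the orbit only through the absolute base velocity, so a change of orbit can be absorbed into the unmeasured base state. The last term of (2), the classical gravity-gradient potential [14], is the leading term that breaks this invariance. It carries all the information used below.

## 3. Kinematics and Dynamics of One Moving Joint

### 3.1. Locked Inertia

Lock all joints but one, whose angle is $q$. The system now consists of two rigid parts, with reduced mass $m$. We use the frame in which these parts turn through $-q/2$ and $q/2$ about the third axis. A position is written as $(\xi,\eta)\in\mathbb C\times\mathbb R$, and $\zeta=e^{iq/2}$.

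At $q=0$, let $c_l\in\mathbb C$ be the offset of the CoM of part $l$ from the joint axis. Choose the real axis so that $c_1\ge0$. Let $s_l$ be the integral of $\xi^2$ over part $l$, taken about its own CoM. Set

$$b=-mc_1c_2,\qquad w_l=mc_l^2+s_l.$$

**Lemma 2.** *There are $\alpha_1,\alpha_2,\alpha_3\in\mathbb R$ and $p_1,p_2\in\mathbb C$ such that the mass moments about the system's CoM are*

$$\begin{aligned}
\textstyle\int|\xi|^2&=\alpha_1+\alpha_2+b\zeta^2+\bar b\zeta^{-2},&\qquad \textstyle\int\xi^2&=w_1\zeta^{-2}+2b+w_2\zeta^2,\\
\textstyle\int\xi\eta&=p_1\zeta^{-1}+p_2\zeta,& \textstyle\int\eta^2&=\alpha_3.
\end{aligned}\tag{3}$$

*Moreover,*

$$B_1+iB_2=\tfrac12(p_1\zeta^{-1}-p_2\zeta),\qquad B_3=\tfrac12(\alpha_2-\alpha_1),\qquad M=\tfrac14(\alpha_1+\alpha_2-b\zeta^2-\bar b\zeta^{-2}).\tag{4}$$

*The entries of $I$ are Laurent polynomials in $\zeta$ of degree at most two. The coefficient $L$ of $\zeta^2$ has the eigenvalues*

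$$b,\qquad \tfrac12\big(b\pm\sqrt{\bar w_1w_2}\big).\tag{5}$$

*Proof.* See Appendix B. ∎

**Definition 1.** The joint is *regular* if $\det M_0$ has a nonzero third harmonic in $q$. Equivalently, $\det L=\frac b4(b^2-\bar w_1w_2)\neq0$, or

$$c_1c_2\ne0\qquad\text{and}\qquad\overline{\Big(1+\frac{s_1}{mc_1^2}\Big)}\Big(1+\frac{s_2}{mc_2^2}\Big)\neq1.$$

Regularity fails only in real codimension two. It holds, for example, at an elbow whose two parts have their CoMs off the axis and are elongated along their offsets, since then $s_l/c_l^2>0$.

### 3.2. Equations of Motion

Fix an open interval $\mathcal Q$ of admissible angles, an initial angle $q_0\in\mathcal Q$, and a duration $T>0$. A *motion* is a smooth map $q:[0,T]\to\mathcal Q$ with $q(0)=q_0$.

Define the parallel transport $G$ of the connection, and the transported quantities, by

$$\partial_qG=-G\tilde{\mathcal A},\qquad G(q_0)=\mathbb I,\qquad J=GIG^T,\qquad K=J^{-1},\qquad R=R_bG^T,\qquad \gamma=R^Tu.$$

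**Lemma 3.** *Let $\Pi=GI(\omega+\mathcal A\dot q)$. The state $x=(R,\Pi,\vartheta)$ evolves according to (1) and*

$$\dot R=R\,\widetilde{K(q)\Pi},\qquad \dot\Pi=\Pi\times K(q)\Pi+k\,\gamma\times J(q)\gamma.\tag{6}$$

*The joint torque is*

$$\tau=\hat M\ddot q+\tfrac12(\partial_q\hat M)\dot q^2+\partial_qU_q(x),\qquad U_q(x)=\tfrac12\Pi^TK(q)\Pi+\tfrac k2\gamma^TJ(q)^\circ\gamma.\tag{7}$$

*Proof.* The angular velocity of $R$ is $\Omega=G(\omega+\mathcal A\dot q)$. Thus (2) becomes $\frac12\Omega^TJ\Omega+\frac12\hat M\dot q^2-\frac k2\gamma^TJ^\circ\gamma$. Varying $R$ gives (6). Varying $q$ gives (7), because $\Pi^T(\partial_qK)\Pi=-\Omega^T(\partial_qJ)\Omega$. ∎

A *scenario* consists of the 13 real parameters in (3), the initial attitude $R(0)$, the initial momentum $\Pi(0)$, and the orbit $o$. Let $\Sigma$ be the set of scenarios with $\det L\ne0$ and with $I(q)$ positive definite for all real $q$. It is an analytic manifold of dimension $13+3+3+3=22$. It represents every system with a regular joint, whatever the number of locked links.

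## 4. Orbit Identification from Joint Torques

### 4.1. One Moving Joint with an Unknown Model

The torque (7) mixes the tide with centrifugal terms, and both depend on an attitude that the joint itself disturbs. The next lemma removes both difficulties, for two scenarios at once.

**Lemma 4 (Freezing the attitude).** *For any two scenarios in $\Sigma$, there are postures $q_1,\dots,q_N\in\mathcal Q$, real weights $\kappa_i$ and complex weights $\lambda_i$ such that*

$$\sum\kappa_i=1,\qquad\sum\kappa_iK(q_i)=\sum\kappa_iK'(q_i)=0,\tag{8}$$

$$\sum\lambda_i=0,\qquad\sum\lambda_iK(q_i)=\sum\lambda_iK'(q_i)=0.\tag{9}$$

*In addition, $\Lambda=\sum\lambda_iJ(q_i)$ is similar to $L$, and $\Lambda'=\sum\lambda_iJ'(q_i)$ is similar to $L'$.*

*Proof.* See Appendix C. ∎

Combining the vector fields (6) with the weights $\kappa_i$ holds the attitude fixed while the orbit advances. Combining the functions $U_{q_i}$ with the weights $\lambda_i$ leaves only a tidal term. The weights $\kappa_i$ have both signs, so the frozen motion is not a physical one. Its output is nevertheless determined by the responses to physical motions, which leads to the following result.

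**Lemma 5 (Distinguishability).** *If two scenarios in $\Sigma$ give the same torque on $[0,T]$ for every motion, then $o=o'$.*

*Proof.* See Appendix D. ∎

**Theorem 1 (Orbit identification from one regular joint).** *Let Assumption 1 hold, and let $j\ge0$. Every motion, including rest, can be approximated arbitrarily well in $C^j$ by a polynomial motion $q^*$ with the following properties.*

1. *Any two scenarios in $\Sigma$ that give the same torque along $q^*$ have $o=o'$.*

2. *For almost every $(t_1,\dots,t_{45})\in(0,T)^{45}$, and simultaneously for all pairs of scenarios in $\Sigma$,*
$$\tau(t_i)=\tau'(t_i)\quad(i=1,\dots,45)\quad\Longrightarrow\quad o=o'.$$

3. *For each such choice of instants and each compact $\mathcal K\subset\Sigma$, there are $c,\beta>0$ such that all pairs in $\mathcal K$ satisfy*
$$|o-o'|\le c\,\max_i|\tau(t_i)-\tau'(t_i)|^{\beta}.$$

*Proof.* See Appendix E. ∎

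**Remark 2.** The two scenarios may describe different spacecraft. Since multiplying all masses by a constant multiplies $\tau$ by the same constant, an unknown positive gain of the torque sensor is also allowed.

**Remark 3.** The joint must move. At a locked relative equilibrium on a circular orbit, multiplying the masses by eight and the radius by two leaves the constant torque unchanged. Some condition on the joint is also needed. For an axisymmetric rotor on the symmetry axis of its spacecraft, $J$ is constant and $\tau=\hat M\ddot q$ on every orbit. We do not claim that regularity is the weakest possible condition.

### 4.2. A Locked Arm with a Known Model

Now hold all $n$ joints at a fixed posture. Let $\mathcal A_i$ be the $i$th column of $\mathcal A$, and define the covariant derivatives of the locked inertia by

$$D_iI=\partial_iI+I\tilde{\mathcal A}_i-\tilde{\mathcal A}_iI.$$

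**Theorem 2 (Orbital radius from holding torques).** *Let Assumption 1 hold, and let the model be known. The holding torques at one instant determine $r$, for all attitudes, angular velocities and radii, if and only if $D_1I,\dots,D_nI$ span the symmetric $3\times3$ matrices. In that case the linear equations*

$$\operatorname{tr}(W\,D_iI)=-2\tau_i,\qquad i=1,\dots,n,\tag{10}$$

*have a unique symmetric solution, and*

$$r=\big(\mu/\operatorname{eig}_2W\big)^{1/3},\tag{11}$$

*where $\operatorname{eig}_2$ is the middle eigenvalue. At least six joints are therefore necessary. The condition holds for almost every serial six-joint arm at almost every posture.*

*Proof.* See Appendix F. ∎

Formula (11) is a counterpart of the eigenvalue formula of [7] that applies without first removing the centrifugal terms. It needs no regularity assumption.

## 5. Analytical Example

### 5.1. Two Identical Links

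Consider two identical elongated links in a symmetric scissors arrangement, with $c_1=c_2=\ell>0$, $s_1=s_2=s>0$, $\alpha_1=\alpha_2$ and $p_1=p_2=0$. By (4), $B=0$ and hence $G=\mathbb I$. By (3),

$$J(q)=J_0+J_1\cos q,\qquad J_1=2L=\operatorname{diag}(-s-2m\ell^2,\ s,\ -2m\ell^2),$$

so the joint is regular.

The weights of Lemma 4 can be written explicitly for this system. Choose $N$ postures with distinct cosines $y_i$, and put

$$d_i=\frac{\det J(q_i)}{\det J_1\,\prod_{l\ne i}(y_i-y_l)}.$$

For any function $\phi$ of $y=\cos q$, the sum $\sum d_i\phi(y_i)$ is a divided difference of $\phi\det J/\det J_1$. Here $\det J/\det J_1$ is a monic cubic in $y$, while $K\det J$ is quadratic.

For $N=4$, it follows that $\sum d_i=1$ and $\sum d_iK(q_i)=0$, so four postures freeze the attitude. For $N=5$,

$$\sum d_i=0,\qquad\sum d_iU_{q_i}=\tfrac k2\gamma^TJ_1^\circ\gamma,$$

so five postures cancel the centrifugal terms for every angular momentum.

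### 5.2. Discussion

Theorem 1 concerns identifiability and does not supply an estimator. Its proof bounds neither the degree of $q^*$ nor the constants $c$ and $\beta$, and short experiments should be expected to be poorly conditioned.

The signal is also small. The factor $\mu/r^3$ is about $1.2\times10^{-6}\,\mathrm s^{-2}$ at 500 km altitude and $5.3\times10^{-9}\,\mathrm s^{-2}$ at geostationary altitude. In low orbit, an inertia variation of $10^5\,\mathrm{kg\,m^2}$ per radian gives a tidal torque of order $0.1\,\mathrm{N\,m}$. Friction, flexibility and oblateness lie outside Assumption 1.

## 6. Conclusion

With the gravity gradient included, the dependence of the joint dynamics on a Keplerian orbit can be inverted. One regular joint, moved along a suitable trajectory, determines the size, eccentricity and phase of the orbit without attitude information or an inertial model. With a known model, six generic locked joints determine the radius at one instant, and five never suffice for all states. Constructing well-conditioned motions and classifying the nonregular joints remain open.

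## Appendix A. Proof of Lemma 1

Write

$$f=k\,u^TCu=3\mu r^{-3}\big(f_0+f_+e^{2i\theta}+f_-e^{-2i\theta}\big).$$

The hypothesis is $(f_+,f_-)\ne(0,0)$, so $f$ is not identically zero. Let $\mathfrak n=\sqrt{\mu/a^3}$.

Suppose first that $e>0$. We use the classical complex singularities of Kepler's equation [15], and derive the facts needed. Let $t_p$ be a periapsis time, so that the eccentric anomaly satisfies

$$\Psi(E):=E-e\sin E=\mathfrak n(t-t_p).$$

Define $y_0>0$ by $\cosh y_0=1/e$, and put $\varrho(e)=y_0-\tanh y_0$. This function is strictly decreasing in $e$.

On the strip $S=\{E=x+iy:|y|\le y_0\}$, we have $\operatorname{Re}\partial_E\Psi=1-e\cos x\cosh y$. This is positive except at the points $E_j^\pm=2\pi j\pm iy_0$. Integration along segments shows that $\Psi$ is injective on $S$. Since $\Psi(E)-E$ is bounded there, $\Psi$ is a homeomorphism of $S$ onto a closed set.

On $\partial S$ we have $|\operatorname{Im}\Psi|\ge\varrho$. Hence $\Psi(S)$ meets the strip $\{|\operatorname{Im}|<\varrho\}$ in a nonempty, relatively open and closed set. It therefore contains that strip and its closure. Consequently, $E(t)$ is holomorphic for $|\operatorname{Im}t|<\varrho/\mathfrak n$ and continuous on the closure. It takes the values $E_j^\pm$ exactly at

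$$t_j^\pm=t_p+(2\pi j\pm i\varrho(e))/\mathfrak n.\tag{12}$$

The functions

$$r=a(1-e\cos E),\qquad \phi_\pm=re^{\pm i\theta}=a\big(\cos E-e\pm i\sqrt{1-e^2}\sin E\big)$$

are entire in $E$. The zeros of $r$ are the points $E_j^\pm$, and they are simple. We have $\phi_+\phi_-=r^2$, while $\phi_++\phi_-=2a(1/e-e)\ne0$ at these zeros. Thus one of $\phi_\pm$ is nonzero there and the other has a double zero.

The three functions $r^{-3}$, $\phi_+^2r^{-5}$ and $\phi_-^2r^{-5}$ therefore have poles of the distinct orders $1,3,5$, in some order. Every nonzero combination of them has a pole. So $f$ is holomorphic in the open time strip, and it is unbounded precisely near the boundary points (12).

The spacing of these points determines $\mathfrak n$. Their distance from the real axis then determines $e$, and their real parts determine $t_p$ modulo the period.

If $e=0$, then $f$ is entire in $t$. Since the primed function equals $f$ and is also nonzero, the orbits are either both noncircular or both circular. In the first case, (12) gives $o=o'$. In the second, $f$ contains the frequency $2\mathfrak n$, so $\mathfrak n=\mathfrak n'$ and again $o=o'$. ∎

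## Appendix B. Proof of Lemma 2

Relative to the system's CoM, each particle has constant $\eta$ and $\xi=\xi_1\zeta^{-1}+\xi_2\zeta$, with constants $\xi_1,\xi_2$. The transverse vector between the CoMs of the two parts is $d=c_2\zeta-c_1\zeta^{-1}$.

By the parallel-axis theorem, each second moment is the sum of those of the two parts about their own CoMs and that of a mass $m$ at their relative position. Expanding $m|d|^2$ and $md^2$ gives (3), with $\alpha_l=\int|\xi_l|^2$ for $l=1,2$, and $b=\int\bar\xi_1\xi_2$.

Equation (4) follows from

$$B_1+iB_2=i\int\eta\,\partial_q\xi,\qquad B_3=\operatorname{Im}\int\bar\xi\,\partial_q\xi,\qquad M=\int|\partial_q\xi|^2.$$

Finally, (3) shows that $L$ is block diagonal. Its last entry is $b$, and its upper block is

$$\frac b2\,\mathbb I-\frac12\begin{bmatrix}g&h\\h&-g\end{bmatrix},\qquad g=\frac{w_2+\bar w_1}{2},\qquad h=\frac{w_2-\bar w_1}{2i}.$$

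Since $g^2+h^2=\bar w_1w_2$, the eigenvalues are (5). ∎

## Appendix C. Proof of Lemma 4

Both $\det I$ and $\det I'$ are nonzero Laurent polynomials in $\zeta$. We can therefore choose $\hat q\in\mathcal Q$ such that the ray $q=\hat q-is$, $s\ge0$, avoids their zeros. The linear equation for $G$ continues analytically along this ray, and the identity $G^TG=\mathbb I$ persists.

On the ray, $|\zeta|=e^{s/2}$. Since $L$ is invertible, Lemma 2 gives

$$I^{-1}=O(|\zeta|^{-2}),\qquad B=O(|\zeta|),\qquad\mathcal A=O(e^{-s/2}).$$

The connection is thus integrable along the ray, and $G$ converges to a complex orthogonal matrix $G_\infty$. Hence

$$K\to0,\qquad\zeta^{-2}J\to\Lambda:=G_\infty LG_\infty^T.$$

The same holds for the primed scenario.

Let $\Phi=(K,K',J,J')$, and let $\mathfrak A$ be the complex affine hull of $\Phi(\mathcal Q)$. An affine function that vanishes on $\Phi(\mathcal Q)$ also vanishes on the analytic continuation of $\Phi$. So the values of $\Phi$ on the ray lie in $\mathfrak A$.

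The projection of $\mathfrak A$ onto its first two components is a finite-dimensional affine space. It is closed, and so it contains the limit $(0,0)$. This gives weights satisfying (8). We may replace them by their real parts, because $K$ and $K'$ are real on $\mathcal Q$.

Likewise, the direction space of $\mathfrak A$ contains

$$\lim_{s\to\infty}\zeta^{-2}\big(\Phi(q)-\Phi(q_0)\big)=(0,0,\Lambda,\Lambda').$$

This gives the weights $\lambda_i$. Taking the union of the two sets of postures completes the proof. ∎

## Appendix D. Proof of Lemma 5

Let $z=(x,x')$, and let $F_q$ be the vector field (1), (6) of the two scenarios at the constant angle $q$. Put $\Delta_q(z)=U_q(x)-U'_q(x')$. Every real linear combination of the $F_q$ is analytic. It is also complete, because $|\Pi|$ and $|\Pi'|$ grow at most linearly.

**Step 1. An invariant set.** We use the standard observation space [16]. By Gronwall's inequality, $z(t)$ depends continuously in $L^1$ on angle histories with values in a compact set.

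Any piecewise constant history can be approximated in $L^1$ by motions for which $(q,\dot q,\ddot q)$ takes a prescribed value $(q,0,v)$ at a given time $t\in(0,T)$. Equality of the torques (7) therefore gives

$$(\hat M-\hat M')(q)\,v+\partial_q\Delta_q(z(t))=0\qquad\text{for all }q\in\mathcal Q,\ v\in\mathbb R.$$

Both terms must vanish.

The rational functions $\hat M$ and $\hat M'$ of $\zeta$ are thus equal. By (4) and the estimates of Appendix C, $\hat M=-\frac b4\zeta^2+O(1)$ at infinity. Hence

$$b=b'.\tag{13}$$

Next, integrate the second term in $q$, and differentiate at zero with respect to the durations of the constant pieces. This shows that all the functions

$$F_{q_1}\cdots F_{q_l}(\Delta_q-\Delta_{q_0}),\qquad l\ge0,\quad q,q_1,\dots,q_l\in\mathcal Q,$$

vanish at $z(0)$. Their complex span $\mathcal N$ is preserved by each $F_q$. By Taylor's theorem and analyticity, the common zero set of $\mathcal N$ is invariant under the flow of every real linear combination of the $F_q$.

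Let $\mathcal O$ be the set obtained from $z(0)$ by concatenating such flows. It is path connected, and $\mathcal N$ vanishes on it. Each of these flows advances the two orbits by the same signed amount of time.

**Step 2. The frozen signal.** Take the postures and weights of Lemma 4. By (9), the function

$$\sum\lambda_i\Delta_{q_i}=\tfrac k2\gamma^T\Lambda^\circ\gamma-\tfrac{k'}2\gamma'^T\Lambda'^\circ\gamma'$$

belongs to $\mathcal N$. By (8), the field $X=\sum\kappa_iF_{q_i}$ keeps $R$ and $R'$ constant and advances both orbits at unit rate. Following its flow from any point of $\mathcal O$, we obtain

$$k(t)\,u(t)^TR\Lambda^\circ R^Tu(t)=k'(t)\,u'(t)^TR'\Lambda'^\circ R'^Tu'(t)\qquad\text{for all }t\in\mathbb R.\tag{14}$$

Let $\nu=R^T(0,0,1)^T$ be the orbit normal, and define $\nu'$ similarly. Call a form *scalar* on a plane if it is a multiple of the Euclidean form there. If at some point of $\mathcal O$ the form $\Lambda$ is not scalar on $\nu^\perp$, or $\Lambda'$ is not scalar on $\nu'^\perp$, then Lemma 1 gives $o=o'$.

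**Step 3. The remaining case.** Suppose that both restrictions are scalar throughout $\mathcal O$. The matrix $\Lambda$ is not a multiple of $\mathbb I$, since it has the eigenvalue $b\neq0$ and the trace $2b$. Its real or imaginary part is therefore a nonscalar real symmetric matrix.

Such a matrix is scalar on at most two planes. Indeed, the scalar must be its middle eigenvalue, and after subtracting it the quadratic form has at most two linear factors. By connectedness, $\nu$ is constant on $\mathcal O$.

Along $F_{q_0}$ we have $\dot\nu=\nu\times K(q_0)\Pi$. Therefore $\Pi$ lies on the fixed line $\mathbb R\,J(q_0)\nu$ throughout $\mathcal O$.

By (9), the fields $\sum(\operatorname{Re}\lambda_i)F_{q_i}$ and $\sum(\operatorname{Im}\lambda_i)F_{q_i}$ move $\Pi$ with velocities equal to the real and imaginary parts of $k\,\gamma\times\Lambda\gamma$. Both velocities must lie on that line. They are also orthogonal to $\nu$, because

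$$\nu^T(\gamma\times\Lambda\gamma)=(\nu\times\gamma)^T\Lambda\gamma=0.$$

Since $\nu^TJ(q_0)\nu>0$, both vanish. Thus $\gamma$ is an eigenvector of $\Lambda$.

The flow of $X$ carries $\gamma$ around the whole unit circle of $\nu^\perp$, so this plane lies in an eigenspace of $\Lambda$. By (5) and $b^2\ne\bar w_1w_2$, the only possible repeated eigenvalue is $b/2$. The corresponding eigenvalue of $\Lambda^\circ$ is $-b/6$.

The same argument applies to the primed scenario, and (14) becomes $k(t)b=k'(t)b'$. By (13), $k\equiv k'$, and so $o=o'$. ∎

## Appendix E. Proof of Theorem 1

**Part 1.** We adapt the universal-input argument of [11, 12]. Represent a scenario by its 13 parameters, the number $1/\det I(q_0)$, the entries of $R(0)$ and $\Pi(0)$, and $(\omega_\odot,e\cos\theta_0,e\sin\theta_0)$. All derivatives of $G,J,K,\hat M$ at $q_0$ are polynomials in these coordinates. By (1), (6) and (7), the $l$th derivative of $\tau$ at $t=0$ is a polynomial in these coordinates and in the $(l+2)$-jet of the motion.

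Let $q^\sharp$ be the motion to be approximated. Consider pairs $(P,N)$, where $N\ge j$ and $P$ is a polynomial motion with the same $j$-jet at zero as $q^\sharp$. Let $\mathcal W(P,N)$ be the real algebraic set of pairs of coordinate vectors whose torque derivatives at zero agree through order $N$. It depends only on the $(N+2)$-jet of $P$. By Hilbert's basis theorem, we can choose $(P,N)$ so that this set is minimal under inclusion.

We will use a smooth cutoff $\chi:[0,\infty)\to[0,1]$, equal to one near zero and to zero beyond one. We also use the fact that any motion can be approximated in $C^{N+2}$ by polynomial motions with the same $(N+2)$-jet at zero. To see this, approximate its $(N+2)$nd derivative uniformly by polynomials with the same value at zero, and integrate.

Suppose that $\mathcal W(P,N)$ contains two scenarios of $\Sigma$ with $o\ne o'$. By Lemma 5 and continuity, some motion $q$ gives them different torques at a time $t_*>0$. The motion

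$$q+\chi(t/\epsilon)(P-q)$$

stays in $\mathcal Q$, equals $P$ near zero, and tends to $q$ in $L^1$ as $\epsilon\to0$. For small $\epsilon$, it still gives different torques at $t_*$. So does a sufficiently close polynomial approximation $\tilde P$ with the same $(N+2)$-jet as $P$.

Along $\tilde P$, both torques are analytic on $[0,T]$. Their derivatives at zero must therefore differ at some order $\tilde N>N$. Then $\mathcal W(\tilde P,\tilde N)\subsetneq\mathcal W(P,N)$, which contradicts minimality.

Thus every motion with the same $(N+2)$-jet as $P$ has property 1. Since $P$ and $q^\sharp$ have the same $j$-jet, the motions $q^\sharp+\chi(t/\epsilon)(P-q^\sharp)$ converge to $q^\sharp$ in $C^j$. Approximating one of them by a polynomial with the same $(N+2)$-jet gives $q^*$.

**Part 2.** This is the dimension count of [13]. Along $q^*$, the difference $D=\tau-\tau'$ is analytic on $\Sigma^2\times(0,T)$. If $o\ne o'$, it is not identically zero in $t$, so each of its zeros is a simple zero of some $\partial_t^lD$.

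By the implicit function theorem, the sets

$$\{\partial_t^lD=0,\ \partial_t^{l+1}D\neq0\},\qquad l\ge0,$$

are covered by countably many graphs of smooth functions on open subsets of $\Sigma^2$. Any 45-tuple of instants that fails to distinguish some pair with $o\neq o'$ therefore lies in one of countably many smooth images of open subsets of $\Sigma^2$. Since $\dim\Sigma^2=44$, these images have measure zero.

**Part 3.** We use Łojasiewicz's inequality [17] in the following form. If $h_1,h_2$ are real analytic on a manifold and $h_2$ vanishes on the zero set of $h_1$, then on every compact set $|h_2|\le c|h_1|^\beta$ for some $c,\beta>0$. By Part 2, it applies on $\Sigma^2$ to

$$h_1=\sum_i\big(\tau(t_i)-\tau'(t_i)\big)^2,\qquad h_2=|o-o'|^2.$$

This gives property 3. ∎

## Appendix F. Proof of Theorem 2

Apply Lemma 3 to each joint in turn, using the base frame and starting the parallel transport at the held posture. There $\partial_qJ=D_iI$ and $\dot q=\ddot q=0$. Equation (7) gives (10) with

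$$W=\omega\omega^T-k\gamma\gamma^T+\tfrac k3\mathbb I.\tag{15}$$

The matrix $\omega\omega^T-k\gamma\gamma^T$ has at most one positive and at most one negative eigenvalue, so its middle eigenvalue is zero. Hence $\operatorname{eig}_2W=k/3=\mu/r^3$. This proves sufficiency and (11).

For necessity, we first show that every positive definite $W$ with simple eigenvalues $\varpi_1>\varpi_2>\varpi_3$ has the form (15). Choose eigenvectors $v_1,v_3$ for the extreme eigenvalues, with $|v_1|^2=\varpi_1-\varpi_2$ and $|v_3|^2=\varpi_2-\varpi_3$. Put

$$\omega=v_1\cosh s+v_3\sinh s,\qquad g=v_1\sinh s+v_3\cosh s.$$

Then $\omega\omega^T-gg^T=W-\varpi_2\mathbb I$. As $s$ varies, $|g|^2$ takes every value in $[\varpi_2-\varpi_3,\infty)$. Choose $s$ with $|g|^2=3\varpi_2=:k$, and set $\gamma=g/\sqrt k$. This gives (15).

If the $D_iI$ do not span, there is a nonzero symmetric $Y$ orthogonal to all of them. Choose a unit vector $v$ with $v^TYv\ne0$, and a matrix $W$ as above with middle eigenvector $v$. For small $\epsilon\ne0$, the matrices $W$ and $W+\epsilon Y$ both have the form (15) and give the same torques. Their middle eigenvalues differ by $\epsilon\,v^TYv+O(\epsilon^2)$, so the two radii are different.

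It remains to treat generic six-joint arms. The determinant of the six matrices $D_iI$ is analytic on the connected space of designs and postures. It suffices to show that it is not identically zero.

Take a base with mass $1/\epsilon$, inertia $\mathbb I/\epsilon$, and CoM at the origin. Let link $i$ be a point mass $\delta^i$ at $x_i$. Place joint $i$ so that a unit joint rate gives this point a prescribed nonzero velocity $v_i$.

As $\epsilon\to0$, we have $\mathcal A=O(\epsilon)$, while $I-\mathbb I/\epsilon$ stays bounded. The commutator in $D_iI$ tends to zero. Thus $D_iI$ tends to $\partial_iI_{\rm arm}$, where $I_{\rm arm}$ is the inertia of the links about the origin. As $\delta\to0$,

$$\delta^{-i}\,\partial_iI_{\rm arm}\to(\operatorname{tr}S_i)\mathbb I-S_i,\qquad S_i=x_iv_i^T+v_ix_i^T.$$

Choose the $(x_i,v_i)$ to be the six unordered pairs of coordinate unit vectors, with repetition allowed. The $S_i$ then form a basis of the symmetric matrices, and the map $S\mapsto(\operatorname{tr}S)\mathbb I-S$ is invertible. The determinant is therefore nonzero for small $\delta$ and sufficiently small $\epsilon$. By continuity, it remains nonzero when the point masses are replaced by small rigid bodies. ∎
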